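# Learning on manifolds with polynomials of the least possible degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mhaskar and O'Dowd approximate a $\gamma$-smooth function on an unknown $q$-dimensional submanifold of the sphere $\mathbb S^Q$ to accuracy $n^{-\gamma}$, using a spherical polynomial of degree $n$. We determine how far the degree can be lowered. On every real-analytic submanifold, polynomials of degree $n$ bounded by $e^L$ on the sphere have worst-case error at least a constant times $\min(n+L,n^{Q/q})^{-\gamma}$. Our main theorem is that this bound is attained. Every compact connected submanifold has arbitrarily small real-analytic perturbations on which it is the exact order, for every $\gamma>0$. On these manifolds the usual statistical rate is achieved, without manifold learning, with degree $n^{q/Q}$ in place of $n$. The construction starts from a superstable manifold of a quadratic map and transfers its approximation properties through finite ring extensions.

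## 1 Introduction

A model learned from data has to be stored and evaluated, so its size matters along with its accuracy. Let $\mathcal D=\{(y_j,z_j)\}_{j=1}^M$ be a random sample whose inputs lie on an unknown $q$-dimensional submanifold $\mathbb X$ of $\mathbb S^Q$, and let $f(y)=\mathbb E(z\mid y)$. Mhaskar and O'Dowd [13] study the estimator
$$F_m(\mathcal D;y)=\frac1M\sum_{j=1}^M z_j\Phi_{m,q}(y\cdot y_j),$$
where $\Phi_{m,q}$ is a localized polynomial kernel of degree less than $m$. For smoothness $0<\gamma<2$ and $m\sim(M/\log M)^{1/(q+2\gamma)}$, they approximate $f$, weighted by the sampling density, with uniform error $O(m^{-\gamma})$.

In terms of $M$, this is the familiar minimax rate for regression in $q$ variables. It is less clear whether the degree is optimal, and their paper gives two reasons to ask.

1. An earlier construction [12] needs degree of order $m^2$ for the same accuracy. The reduction to $m$ is one of the stated gains of [13].
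2. The model is encoded by spherical harmonic coefficients [13, Appendix A.1]. There are about $m^Q$ of these, although $m^q$ numbers ought to suffice.

Counting coefficients suggests that the degree might be as low as $m^{q/Q}$. This is impossible on an equator, where most spherical harmonics become redundant. The purpose of this paper is to show that it becomes possible after an arbitrarily small perturbation of any manifold, and to find the exact cost.

**Theorem 1.1 (Informal statement).** *Approximate the $\gamma$-smooth functions on $\mathbb X$ by spherical polynomials of degree $n$ that are bounded by $e^L$ on $\mathbb S^Q$. On every real-analytic $\mathbb X$, the worst-case error is at least of order*
$$\min\big(n+L,\;n^{Q/q}\big)^{-\gamma}.$$
*The real-analytic manifolds on which this is the exact order are dense among all compact connected $q$-dimensional submanifolds.*

We point out some features of the results.

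1. There is no restriction on the topology, the codimension or $\gamma$. There is no logarithmic loss and no passage to a subsequence of degrees.
2. On the manifolds constructed, one linear program computes from the data a polynomial of degree about $m^{q/Q}$ with error $O(m^{-\gamma})$. Its full harmonic expansion has about $m^q$ coefficients.
3. Any gain requires polynomials that are large away from the manifold. If the bound on the sphere is a power of the degree, as it is for $F_m$, then the degree used in [13] is optimal on **every** smooth manifold.
4. On a generic manifold, in the sense of Baire category, the exponents $\gamma$ and $\gamma Q/q$ both occur along subsequences of degrees.

Section 2 discusses earlier work, Section 3 outlines the argument, and Section 4 collects background. The theorems are stated in Section 5 and proved in Section 6.

## 2 Related ideas

The order $n^{-\gamma}$ for ambient polynomials on a compact submanifold goes back to Ragozin [18]. Work on unknown manifolds, such as [1, 13], obtains intrinsic rates in the sample size. It does not address whether the order in the degree can be improved.

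The closest earlier work concerns plane curves. Newman and Raymon [15, 16] asked when polynomials on a plane set are *efficient*, meaning that they attain the order permitted by their dimension, and gave curves on which they are. Passow and Raymon [17] found the order $n^{-3/2}$ in $L^2$ on the arc $y=x^a$, $0\le x\le1$, for irrational $a$. The question of efficiency, and the observation that transcendence can help, belong to these authors. We know of no earlier theorem that gives the optimal order for all $q<Q$, or near an arbitrary closed manifold, or with the sharp size of the approximants. Our lower bounds rest on the classical dimension argument; see Lorentz [10].

Another body of work bounds the growth and derivatives of polynomials on submanifolds. Bos, Levenberg, Milman and Taylor [4] characterize algebraic manifolds by a tangential Markov inequality with exponent one. Inequalities on transcendental curves and graphs are proved in [3, 5, 7]. Such inequalities limit what polynomials can resolve, but they do not produce approximants. We prove inequalities of this kind for our manifolds as a tool for the corollaries.

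Our model is a stable manifold of a polynomial map. Its functional equation is in the spirit of Mahler's method [11]. The simplest case shows the mechanism.

**Example 2.1.** Let $q=1$ and $Q=2$. Near $0$, let $\phi(t)=t^2+\cdots$ solve
$$\phi(t)=t^2+\tfrac1{16}\phi(\phi(t)).$$
Put $w_1=t$ and $w_{k+1}=w_k\circ\phi$. Then $w_{k+2}=16(w_{k+1}-w_k^2)$. On the graph of $\phi$, the function $w_k$ is therefore a polynomial of degree at most $2^{k/2}$ in the two coordinates. Yet it vanishes to order $2^{k-1}$ at the origin. By binary expansion, products of distinct $w_k$ realize every order of vanishing up to $n^2$ with degree $O(n)$. ∎

## 3 An overview of the proof

The central property is that a polynomial of degree $m$ can be replaced, on the manifold, by one of degree $n$, with error $C^m\exp(-cn^{Q/q})$ and with coefficients larger by a factor at most $C^m$. We call coordinates with this property *compressible*. Applied to an ordinary Jackson polynomial, it gives the upper bound in Theorem 1.1.

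We first construct $Q$ compressible functions of $q$ variables by extending Example 2.1. They parametrize only a small patch. To reach closed manifolds, we show that compressibility passes from one tuple of functions to another whenever some algebra is a finite module over both. A determinant turns compression in the first tuple into approximate monic relations for the second. These relations lower the degree by a fixed fraction. When this step is iterated, the logarithms of the coefficient losses form a geometric series, which is why the final order is exact.

Next we give the manifold an algebraic structure and pull back the model functions by a Noether normalization. Adding a small multiple of a high power of one model function to each coordinate produces the required algebra. No gluing is needed, so the topology plays no role.

## 4 Background

Throughout, $1\le q<Q$ and
$$\alpha=Q/q>1.$$
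A *manifold* is a compact, connected, smooth, $q$-dimensional submanifold of $\mathbb S^Q$ without boundary. We write $\|\cdot\|_A$ for the supremum norm on $A$, and $|t|$ for the maximum norm of a vector.

**Constants.** The letters $c,C$ denote positive constants whose values may change at each occurrence. They may depend on the manifold, the smoothness and other fixed objects, but never on degrees, $L$, $M$ or the function being approximated. We use $\lesssim$, $\gtrsim$ and $\sim$ accordingly.

### 4.1 Polynomials

For an integer $n\ge1$, let $\Pi_n$ be the space of real spherical polynomials of degree at most $n$. Its dimension is $\sim n^Q$.

For $F\in\mathbb R[\xi_1,\dots,\xi_Q]$, let $|F|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. If $J\subset\mathbb R^Q$ is a fixed cube and $\deg F\le n$, then
$$C^{-n}|F|_1\le\|F\|_J\le C^n|F|_1. \tag{4.1}$$

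A manifold omits some point of the sphere, which we take as the pole of stereographic coordinates:
$$\omega(\xi)=1+\sum_j\xi_j^2,\qquad y=\Sigma(\xi)=\frac{(2\xi,\ \omega(\xi)-2)}{\omega(\xi)}.$$
Then $\xi_j/\omega=y_j/2$ and $1/\omega=(1-y_{Q+1})/2$. Hence
$$\deg G\le n\quad\Longrightarrow\quad G/\omega^n\in\Pi_n,\qquad \|G/\omega^n\|_{\mathbb S^Q}\le|G|_1. \tag{4.2}$$
Conversely, if $P\in\Pi_n$, then $G_P=\omega^n\,(P\circ\Sigma)$ is a polynomial of degree at most $2n$, and
$$\|P\|_{\mathbb S^Q}\le|G_P|_1\le C^n\|P\|_{\mathbb S^Q}. \tag{4.3}$$

Suppose that $\mathbb X$ is real-analytic. By an *analytic chart* we mean a parametrization $\chi:[-2,2]^q\to\mathbb X$ such that $\Sigma^{-1}\circ\chi$ extends holomorphically to a neighborhood of $\{t\in\mathbb C^q:|t|\le2\}$, with $\omega\ne0$ on the image. The images of $(-1,1)^q$ under finitely many such charts cover $\mathbb X$. By (4.3),
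$$\sup_{t\in\mathbb C^q,\ |t|\le2}|P(\chi(t))|\le C^n\|P\|_{\mathbb S^Q},\qquad P\in\Pi_n. \tag{4.4}$$

### 4.2 Smoothness classes

Define $C^r$ norms on $\mathbb X$ using a finite atlas. For $\gamma>0$ and $r=\lfloor\gamma\rfloor+1$, put
$$\|f\|_{W_\gamma}=\sup_{m\ge1}\,m^\gamma\inf_{g\in C^r}\big(\|f-g\|_{\mathbb X}+m^{-r}\|g\|_{C^r}\big). \tag{4.5}$$
The resulting space $W_\gamma$ is the Hölder–Zygmund class, which [13] describes through local polynomial approximation.

**Proposition 4.1.** *Let $\|f\|_{W_\gamma}\le1$ and let $m\ge1$ be an integer.*

*(a) There is $P\in\Pi_m$ with $\|f-P\|_{\mathbb X}\lesssim m^{-\gamma}$ and $\|P\|_{\mathbb S^Q}\lesssim1$.*

*(b) There is a polynomial $F$ of degree at most $m$ with $\|f-F\circ\Sigma^{-1}\|_{\mathbb X}\lesssim m^{-\gamma}$ and $|F|_1\le C^m$.*

*Proof.* Choose $g$ with $\|f-g\|_{\mathbb X}\le2m^{-\gamma}$ and $\|g\|_{C^r}\le2m^{r-\gamma}$. Using a tubular neighborhood and a fixed cutoff, extend $g$ to the sphere, or to a cube containing $\Sigma^{-1}(\mathbb X)$. The extension is bounded by $C$, and its $C^r$ norm is $\lesssim m^{r-\gamma}$. Jackson's theorem approximates it within $Cm^{-r}m^{r-\gamma}$ by a polynomial of degree $m$. For (b), also use (4.1). ∎

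### 4.3 Some classical facts

**Remez inequality [6].** If $J\subset\mathbb R^d$ is a cube, $E\subset J$ has positive measure, and $G$ is a real polynomial of degree at most $n$, then $\|G\|_J\le(4d\operatorname{vol}J/\operatorname{vol}E)^n\|G\|_E$. Apply this to $|G|^2$ on $\mathbb C^Q=\mathbb R^{2Q}$ and use (4.1). For each bounded open $\Omega\subset\mathbb C^Q$ and $\eta>0$, we obtain $C$ such that
$$\operatorname{vol}\{\xi\in\Omega:|G(\xi)|<C^{-n}|G|_1\}<\eta,\qquad \deg G\le n. \tag{4.6}$$

**Two-constants theorem** (see [9, Section 4.5]). Let $\Delta\subset\mathbb C^q$ be an open polydisc, $E\subset\Delta\cap\mathbb R^q$ a cube, and $K\subset\Delta$ compact. There is $\theta\in(0,1)$ such that every bounded holomorphic $g$ on $\Delta$ satisfies
$$\|g\|_K\le\|g\|_E^\theta\,\|g\|_\Delta^{1-\theta}. \tag{4.7}$$
We also use the version for half-discs. If $g$ is holomorphic on the closed unit disc, $|g|\le e^N$ there with $N\ge0$, and $|g|\le1$ on $[-1,1]$, then
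$$|g(\zeta)|\le e^{CN|\operatorname{Im}\zeta|},\qquad|\zeta|\le1/2. \tag{4.8}$$

**Algebraic models.** By the Nash–Tognoli theorem [2, Theorem 14.1.10], a compact smooth $q$-manifold is diffeomorphic to a nonsingular real algebraic set $V$. The ring $\mathcal P$ of polynomial functions on $V$ has Krull dimension $q$ [2, Section 2.8]. By Noether normalization [8, Chapter 13], there are algebraically independent $t_1,\dots,t_q\in\mathcal P$ such that $\mathcal P$ is *finite* over $\mathbb R[t]$, that is, finitely generated as a module. The set $t(V)$ is semialgebraic and lies in no algebraic hypersurface, so it contains a cube.

## 5 The degree of approximation on manifolds

For $0\le L\le\infty$, define
$$\mathcal E_\gamma(\mathbb X;n,L)=\sup_{\|f\|_{W_\gamma}\le1}\ \inf\big\{\|f-P\|_{\mathbb X}:P\in\Pi_n,\ \|P\|_{\mathbb S^Q}\le e^L\big\}.$$
We omit $L$ when $L=\infty$. The first theorem gives the limits of any improvement.

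**Theorem 5.1.** *Let $\mathbb X$ be a manifold and $\gamma>0$. The following hold for all $n\ge1$.*

*(a) $\mathcal E_\gamma(\mathbb X;n)\gtrsim n^{-\alpha\gamma}$.*

*(b) For each fixed $A>0$, $\ \mathcal E_\gamma(\mathbb X;n,A\log(n+1))\gtrsim n^{-\gamma}$.*

*(c) If $\mathbb X$ is real-analytic, then $\mathcal E_\gamma(\mathbb X;n,L)\gtrsim\min(n+L,n^\alpha)^{-\gamma}$ for all $L\ge0$.*

Our main theorem says that these limits are reached near every manifold.

**Theorem 5.2.** *Let $\mathbb X_0$ be a manifold. Every $C^\infty$ neighborhood of the inclusion $\mathbb X_0\to\mathbb S^Q$ contains an embedding whose image $\mathbb X$ is real-analytic and has the following properties.*

*(a) For every $\gamma>0$ there is $L_0$ such that*
$$\mathcal E_\gamma(\mathbb X;n,L)\sim\min\big(n+L,\ n^{Q/q}\big)^{-\gamma},\qquad n\ge1,\quad L_0\le L\le\infty.$$

*(b) For every fixed integer $r\ge1$, all $n\ge1$ and all $P\in\Pi_n$,*
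$$\|P\|_{\mathbb S^Q}\le e^{Cn^\alpha}\|P\|_{\mathbb X},\qquad\|P\|_{C^r(\mathbb X)}\lesssim n^{\alpha r}\|P\|_{\mathbb X}.$$

We give three corollaries. The first shows that the faster rate characterizes smoothness. Write $E_n(f)=\inf_{P\in\Pi_n}\|f-P\|_{\mathbb X}$.

**Corollary 5.1.** *If $\mathbb X$ is as in Theorem 5.2, $\gamma>0$ and $f\in C(\mathbb X)$, then*
$$\|f\|_{W_\gamma}\sim\|f\|_{\mathbb X}+\sup_{n\ge1}n^{\gamma Q/q}E_n(f).$$

The second returns to learning from data. Let $N_k(i)$ be the indices of the $k$ sample points nearest to $y_i$ in Euclidean distance, counting $y_i$ itself and breaking ties by index. For $v\in\mathbb R^M$, put
$$[v]=\max_{1\le i\le M}\ \max_{1\le k\le M/n^Q}\ \frac1{\sqrt k}\Big|\sum_{j\in N_k(i)}v_j\Big|.$$
Let $\widehat P_n$ minimize $[(z_j-P(y_j))_j]$ over $P\in\Pi_n$. This is a linear program whose only parameter is $n$. Multiscale residual criteria of this type are due to Nemirovski [14].

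**Corollary 5.2.** *Let $\mathbb X$ be as in Theorem 5.2. Suppose that the samples are independent and identically distributed, that $y$ has a density on $\mathbb X$ bounded below by a fixed positive constant, that $|z|\le B$, and that $f=\mathbb E(z\mid y)\in W_\gamma$. If $M\ge2$ and $M\ge Cn^Q\log M$, then with probability at least $1-1/M$,*
$$\|\widehat P_n-f\|_{\mathbb X}\lesssim n^{-\gamma Q/q}\|f\|_{W_\gamma}+B\sqrt{\frac{n^Q\log M}{M}}.$$
*In particular, if $m=(M/\log M)^{1/(q+2\gamma)}$ and $M$ is large, the degree $n=\lceil m^{q/Q}\rceil$ gives error $\lesssim(B+\|f\|_{W_\gamma})m^{-\gamma}$.*

The third describes generic manifolds. It also shows that "dense" cannot be replaced by "residual" in Theorem 1.1.

**Corollary 5.3.** *Fix $\mathbb X_0$ and $\gamma>0$. For a residual set of embeddings $\mathbb X_0\to\mathbb S^Q$ in the $C^\infty$ topology, the image $\mathbb X$ satisfies*
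$$\liminf_{n\to\infty}\frac{-\log\mathcal E_\gamma(\mathbb X;n)}{\log n}=\gamma,\qquad\limsup_{n\to\infty}\frac{-\log\mathcal E_\gamma(\mathbb X;n)}{\log n}=\frac{\gamma Q}{q}.$$

## 6 Proofs

Section 6.1 proves Theorem 5.1. Sections 6.2–6.5 prove Theorem 5.2, and Section 6.6 proves the corollaries.

### 6.1 Lower bounds

**Lemma 6.1.** *Fix a smooth parametrization $\chi:[-1,1]^q\to\mathbb X$. Let $0<\rho\le1$, and let $\mathcal L$ be a space of real functions on $J=[-\rho,\rho]^q$ of dimension at most $d$, where $d\ge1$. There is $f$ with $\|f\|_{W_\gamma}\le1$ such that*
$$\|f\circ\chi-g\|_J\ge c\,(\rho d^{-1/q})^\gamma\qquad\text{for all }g\in\mathcal L.$$

*Proof.* Put $k=\lfloor d^{1/q}\rfloor+1$ and $\ell=\rho/k$. Divide $J$ into $k^q>d$ equal cubes, with centers $t^{(i)}$. There are numbers $\lambda_i$ with $\sum|\lambda_i|=1$ and $\sum\lambda_ig(t^{(i)})=0$ for all $g\in\mathcal L$.

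Inside each cube place a rescaled copy of a fixed smooth bump, with value $c\ell^\gamma\operatorname{sign}\lambda_i$ at the center. Let $f$ be their sum, transported to $\mathbb X$ and extended by zero. Then $\|f\|_{\mathbb X}\lesssim c\ell^\gamma$ and $\|f\|_{C^r}\lesssim c\ell^{\gamma-r}$. In (4.5), use the competitor $0$ when $m\le1/\ell$, and the competitor $f$ otherwise. This gives $\|f\|_{W_\gamma}\le1$ for small $c$. Finally, $\sum\lambda_i(f\circ\chi-g)(t^{(i)})=c\ell^\gamma$ for all $g\in\mathcal L$. ∎

*Proof of Theorem 5.1.* For (a), apply the lemma with $\rho=1$ and $\mathcal L=\{P\circ\chi:P\in\Pi_n\}$.

For (b), we may assume by (a) that $n$ is large. Use angular coordinates on the sphere that are nonsingular near a point of $\mathbb X$. An admissible $P$ becomes a trigonometric polynomial $\widetilde P$ of degree at most $n$ in each of $Q$ variables. Bernstein's inequality gives $|\partial^\beta\widetilde P|\le n^{\beta_1+\dots+\beta_Q}(n+1)^A$.

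Let $\psi:[-1,1]^q\to\mathbb R^Q$ parametrize a piece of $\mathbb X$ in these coordinates. Let $\psi_s$ be its Taylor polynomial at $0$ of a fixed degree $s\ge A+\gamma+2$, and put $\rho=(\log n)/n$. On $[-\rho,\rho]^q$,
$$|\widetilde P\circ\psi-\widetilde P\circ\psi_s|\lesssim n^{A+1}\rho^{s+1}\lesssim n^{-\gamma-1}.$$
Now replace $\widetilde P$ by its Taylor polynomial at $\psi(0)$ of degree $k-1$, where $k=\lceil A'\log n\rceil$. The additional error is at most $(n+1)^A(C\log n)^k/k!$, which is $\lesssim n^{-\gamma-1}$ for a large constant $A'$. Thus $\widetilde P\circ\psi$ is within $O(n^{-\gamma-1})$ of a polynomial of degree at most $sk$ in $q$ variables. These polynomials form a space of dimension $\lesssim(\log n)^q$. Lemma 6.1 gives the lower bound $cn^{-\gamma}-Cn^{-\gamma-1}$.

For (c), let $L<\infty$ and take an analytic chart $\chi$. By (4.4) and Cauchy's estimate for homogeneous parts, an admissible $P\circ\chi$ is within $C^ne^L2^{-k}$ of its Taylor polynomial of degree $k$ on $[-1,1]^q$. Take $k=\lceil A'(n+L)\rceil$ with $A'$ large. Lemma 6.1 gives the lower bound
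$$c(k+1)^{-\gamma}-2^{-k/2}\gtrsim(n+L)^{-\gamma}.$$
Together with (a), this proves (c). ∎

### 6.2 The model

**Definition 6.1.** A tuple $x=(x_1,\dots,x_Q)$ of bounded functions on a set $V$ is *compressible* if there are $c,C>0$ with the following property. For all real $m\ge n\ge1$ and every real polynomial $F$ of degree at most $m$, there is a real polynomial $G$ with
$$\deg G\le n,\qquad|G|_1\le C^m|F|_1,\qquad\|F(x)-G(x)\|_V\le C^me^{-cn^\alpha}|F|_1.$$

It suffices to check this for large $n$. For bounded $n$, take $G=0$ and enlarge $C$.

Put $\varepsilon=1/16$ and $\Delta=\{t\in\mathbb C^q:|t|<1/4\}$. Let $\mathcal F$ be the set of holomorphic functions $\phi$ on $\Delta$ that are real at real points and satisfy $|\phi(t)|\le2|t|^2$. For $\phi\in\mathcal F$, the map
$$T_\phi(t)=(t_2,\dots,t_q,\phi(t))$$
satisfies $|T_\phi(t)|\le|t|$. Hence $\phi\mapsto t_1^2+\varepsilon\,\phi\circ T_\phi^{Q-q}$ maps $\mathcal F$ into itself, and it is continuous for locally uniform convergence. The set $\mathcal F$ is convex, and it is compact by Montel's theorem. The Schauder–Tychonoff theorem gives a fixed point $\phi$. With $T=T_\phi$, it satisfies
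$$\phi=t_1^2+\varepsilon\,\phi\circ T^{Q-q}. \tag{6.1}$$

Define $w_k=t_1\circ T^{k-1}$ for $k\ge1$, and $w=(w_1,\dots,w_Q)$. Then $w_k=t_k$ for $k\le q$, and $w_{q+1}=\phi$. Composing (6.1) with $T^{k-1}$ gives
$$w_k^2=w_{k+q}-\varepsilon w_{k+Q}. \tag{6.2}$$
Also $|T^qt|\le2|t|^2$, so that $2|T^{ql}t|\le(2|t|)^{2^l}$. Since $\lfloor(k-1)/q\rfloor\ge k/q-1$, it follows that
$$\|w_k\|_\Delta\le2^{-2^{k/q-1}}. \tag{6.3}$$

Define polynomials by $p_k=\xi_k$ for $1\le k\le Q$, and
$$p_{k+Q}=\varepsilon^{-1}(p_{k+q}-p_k^2),\qquad k\ge1.$$
By (6.2), $w_k=p_k(w)$. For a finite set $S$ of positive integers, write
$$p_S=\prod_{k\in S}p_k,\qquad w_S=\prod_{k\in S}w_k,\qquad\nu(S)=\sum_{k\in S}2^{k/Q}.$$

**Lemma 6.2.** *(a) For every $S$,*
$$\deg p_S\le\nu(S),\qquad|p_S|_1\le C^{\nu(S)},\qquad\|w_S\|_\Delta\le e^{-c\nu(S)^\alpha}.$$

*(b) Every polynomial $F$ of degree at most $m$ can be written as $F=\sum_{\nu(S)\le2m}a_Sp_S$ with $\sum|a_S|\le(1+\varepsilon)^m|F|_1$.*

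*(c) The tuple $w$ is compressible on $\Delta$.*

*Proof.* (a) Induction gives $\deg p_k\le2^{k/Q}$. Choose $K$ with $K^{2-2^{q/Q}}\ge2/\varepsilon$, which is possible because $q<Q$. We claim that $|p_k|_1\le\frac\varepsilon2K^{2^{k/Q}}$. This holds for $k\le Q$, since $K\ge2/\varepsilon$. The induction step is
$$|p_{k+Q}|_1\le\tfrac12K^{2^{(k+q)/Q}}+\tfrac\varepsilon4K^{2^{(k+Q)/Q}}\le\tfrac\varepsilon2K^{2^{(k+Q)/Q}}.$$
The first two bounds follow by multiplication. The third is trivial for empty $S$. Otherwise, let $l=\max S$. Then $\nu(S)\lesssim2^{l/Q}$, so $2^{l/q}\gtrsim\nu(S)^\alpha$. Now use $|w_S|\le|w_l|$ and (6.3).

(b) Give the factor $p_k$ the weight $2^{k/Q}$. If a product of such factors contains a repeated one, substitute $p_k^2=p_{k+q}-\varepsilon p_{k+Q}$. Each of the two resulting products has one factor fewer and no larger total weight. The absolute values of their coefficients sum to $1+\varepsilon$. A monomial of degree at most $m$ has at most $m$ factors and weight at most $2m$. Induction on the number of factors proves (b).

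(c) Take $G=\sum_{\nu(S)\le n}a_Sp_S$, and apply (a) and (b). ∎

For Theorem 5.2(b) we also need to know that no polynomial is too small on the model.

**Lemma 6.3.** *Let $E\subset\Delta\cap\mathbb R^q$ be a fixed cube. If $\deg F\le n$ and $n\ge1$, then $|F|_1\le e^{Cn^\alpha}\|F(w)\|_E$.*

*Proof.* Put $\rho_k=4\cdot16^{-2^{k/q}}$ for $k\ge1$. These numbers decrease, are less than $1/4$, and satisfy $\rho_{k+q}=\rho_k^2/4$. Let
$$\Delta_k=\{t:|t_i|\le\rho_{k+i-1}\text{ for }1\le i\le q\}.$$
We claim that if $g_0,g_1$ are holomorphic on $\Delta$ and $g=g_0\circ T+t_1\,(g_1\circ T)$, then
$$\max\big(\|g_0\|_{\Delta_{k+1}},\|g_1\|_{\Delta_{k+1}}\big)\le\frac4{\rho_k}\|g\|_{\Delta_k}. \tag{6.4}$$

Write $\rho=\rho_k$. By the maximum principle, it suffices to consider points $(t',v)\in\Delta_{k+1}$ whose last coordinate satisfies $|v|=\rho^2/4$. By (6.1), $|\phi(\zeta,t')-\zeta^2|\le\rho^2/8$ for $|\zeta|\le\rho$. On each of the circles $|\zeta\mp\sqrt v|=\rho/4$ we have $|\zeta^2-v|\ge3\rho^2/16$. Rouché's theorem gives points $\zeta_\pm$ inside these circles with $\phi(\zeta_\pm,t')=v$. They satisfy $|\zeta_\pm|\le3\rho/4$ and $|\zeta_+-\zeta_-|\ge\rho/2$. Moreover, $(\zeta_\pm,t')\in\Delta_k$, and
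$$g(\zeta_\pm,t')=g_0(t',v)+\zeta_\pm\,g_1(t',v).$$
Solving these two equations proves (6.4).

Now expand $F$ as in Lemma 6.2(b). Every set that occurs lies in $\{1,\dots,l\}$, where $l=\lfloor Q\log_2(2n)\rfloor$. Split $F(w)=\sum a_Sw_S$ according to whether $1\in S$. Since $w_{k+1}=w_k\circ T$, this writes $F(w)$ as $g_0\circ T+t_1(g_1\circ T)$, where $g_0,g_1$ are sums of the same kind over subsets of $\{1,\dots,l-1\}$. After $l$ such splittings we reach the constants $a_S$. Thus (6.4) gives
$$|a_S|\le\Big(\prod_{k=1}^l16^{2^{k/q}}\Big)\|F(w)\|_{\Delta_1}\le e^{Cn^\alpha}\|F(w)\|_{\Delta_1}.$$
There are at most $(2n)^Q$ sets, and each has $|p_S|_1\le C^n$. Hence $|F|_1\le e^{Cn^\alpha}\|F(w)\|_{\Delta_1}$. Since $\|F(w)\|_\Delta\le|F|_1$, inequality (4.7) yields
$$|F|_1\le e^{Cn^\alpha}\|F(w)\|_E^\theta\,|F|_1^{1-\theta},$$
and the lemma follows. ∎

### 6.3 Changing coordinates

The following lemma is the step that frees the construction from the model.

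**Lemma 6.4.** *Let $\mathcal B$ be an algebra of bounded real functions on a set $V$, containing the constants. Let $u,x\in\mathcal B^Q$, and suppose that $\mathcal B$ is finite over both $\mathbb R[u]$ and $\mathbb R[x]$. If $u$ is compressible, then so is $x$.*

*Proof.* Let $b=(b_1,\dots,b_D)^{\mathsf T}$ generate $\mathcal B$ over $\mathbb R[x]$, with $b_1=1$. For each $g\in\mathcal B$ there is a matrix $\mathbf A_g$ of polynomials such that $gb=\mathbf A_g(x)b$. Matrices for sums and products can be taken to be sums and products of matrices. Consequently, if $g$ is a polynomial $H$ of degree at most $k$ in a fixed finite list of elements of $\mathcal B$, with $k\ge1$, we can choose $\mathbf A_g$ so that
$$\text{each entry has degree at most }Ck\text{ and norm at most }C^k|H|_1. \tag{6.5}$$
The same holds over $\mathbb R[u]$, with generators $b'_1=1,b'_2,\dots,b'_{D'}$.

*Step 1: approximate monic relations.* Fix $1\le j\le Q$ and a large integer $d$. Apply (6.5) over $\mathbb R[u]$ to $x_j^d$, and read the first row. This gives
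$$x_j^d=\sum_lb'_lF_l(u),\qquad\deg F_l\le Cd,\quad|F_l|_1\le C^d.$$
Compress each $F_l$ to a polynomial $G_l$ of degree at most $\kappa d$, where $\kappa>0$ is a small constant. Put $g=\sum_lb'_lG_l(u)$. Then
$$\|x_j^d-g\|_V\le C^de^{-c(\kappa d)^\alpha}.$$

By (6.5) over $\mathbb R[x]$, the entries of $\mathbf A_g$ have norm at most $C^d$ and degree at most $C_1(\kappa d+1)$, where $C_1$ does not depend on $\kappa$. Fix $\kappa$ so that this degree is at most $d/2$ for all large $d$. Expanding the determinant, we obtain
$$\det(\xi_j^dI-\mathbf A_g)=\xi_j^{Dd}-H_{j,d},\qquad\deg H_{j,d}\le Dd-d/2,\qquad|H_{j,d}|_1\le C^d.$$
On $V$ we have $(x_j^dI-\mathbf A_g(x))b=(x_j^d-g)b$. Multiply by the adjugate matrix, whose entries are bounded by $C^d$ on $V$, and read the first component. Since $b_1=1$, we get
$$\|x_j^{Dd}-H_{j,d}(x)\|_V\le C^de^{-cd^\alpha}. \tag{6.6}$$

*Step 2: lowering the degree by a fixed fraction.* Let $\deg F\le k$, where $k$ is a large real number. Put $d=\lfloor k/(2QD)\rfloor$, so that $d\ge k/(4QD)$. Every monomial of degree greater than $k/2$ is divisible by some $\xi_j^{Dd}$. In each such monomial of $F$, replace one factor $\xi_j^{Dd}$ by $H_{j,d}$. With $\lambda=1-1/(8QD)$, the resulting polynomial $F'$ satisfies, by (6.6),
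$$\deg F'\le\lambda k,\qquad|F'|_1\le C^k|F|_1,\qquad\|F(x)-F'(x)\|_V\le C^ke^{-ck^\alpha}|F|_1.$$

*Step 3: iteration.* Let $\deg F\le m$, where $m\ge n$ and $n$ is large. Apply Step 2 with $k=m,\lambda m,\lambda^2m,\dots$ for as long as $k>n$. The final polynomial has degree at most $n$. The values of $k$ sum to at most $m/(1-\lambda)$, so every polynomial obtained has norm at most $C^{m/(1-\lambda)}|F|_1$. Each step contributes an error at most $C^{m/(1-\lambda)}e^{-cn^\alpha}|F|_1$, and there are $O(\log m)$ steps. Hence $x$ is compressible. ∎

### 6.4 The manifold and the direct estimate

*Construction.* Identify $\mathbb X_0$ with an algebraic model $V$, and choose $t=(t_1,\dots,t_q)$ as in Section 4.3. Rescale $t$ so that $|t|\le1/8$ on $V$. Put
$$u=w\circ t,\qquad\mathcal B=\mathcal P[u].$$
The tuple $u$ is compressible by Lemma 6.2. Its first $q$ entries are $t_1,\dots,t_q$, so $\mathcal B$ is finite over $\mathbb R[u]$. Let $b'_l$ be generators. The elements of $\mathcal B$ are analytic functions on the connected manifold $V$, so $\mathcal B$ is an integral domain.

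The given embedding has the form $\Sigma\circ x^0$, with $x^0:V\to\mathbb R^Q$ smooth. By the Weierstrass theorem, there is $\tilde x\in\mathcal P^Q$ as close as we wish to $x^0$ in any given $C^r$ norm. Write
$$\tilde x_jb'_l=\sum_iR_{jli}(u)\,b'_i$$
with polynomials $R_{jli}$. Choose a positive integer $\mu$ greater than all their degrees, and set
$$x_j=\tilde x_j+\delta\,u_j^{\mu},\qquad1\le j\le Q. \tag{6.7}$$
Embeddings of a compact manifold form an open set. For suitable $\tilde x$ and small $\delta>0$, the map $\Sigma\circ x$ is therefore an analytic embedding in the prescribed neighborhood. Let $\mathbb X$ be its image.

We claim that $\mathcal B$ is finite over $\mathbb R[x]$. As a vector space, it is spanned by the functions $u^\beta b'_l$. If $\beta_j\ge\mu$, write $u^\beta=u_j^\mu u^{\beta'}$. Then
$$u^\beta b'_l=\delta^{-1}\Big(x_j\,u^{\beta'}b'_l-\sum_iu^{\beta'}R_{jli}(u)\,b'_i\Big).$$
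Every term on the right has smaller total degree in $u$. By induction, the finitely many $u^\beta b'_l$ with all $\beta_j<\mu$ generate $\mathcal B$ over $\mathbb R[x]$. Lemma 6.4 now shows that $x$ is compressible.

*Proof of Theorem 5.2(a).* The lower bound is Theorem 5.1(c). For the upper bound, let $\|f\|_{W_\gamma}\le1$, and put $m=\lfloor c_1\min(L,n^\alpha)\rfloor$ with $c_1$ a small constant. Since $\min(n+L,n^\alpha)\lesssim\max(m,n)$, it suffices to achieve error $\lesssim\max(m,n)^{-\gamma}$.

If $m<n$, use Proposition 4.1(a) in degree $n$. The polynomial is admissible when $L_0$ is large enough.

If $m\ge n$, take $F$ of degree at most $m$ from Proposition 4.1(b). The polynomial $\omega^nF$ has degree at most $3m$ and norm at most $C^m$. Compressibility gives $G$ with
$$\deg G\le n,\qquad|G|_1\le C_2^m,\qquad\|(\omega^nF-G)(x)\|_V\le C_2^me^{-cn^\alpha},$$
where $c$ and $C_2$ do not depend on $c_1$. For small $c_1$ we have $C_2^m\le e^L$ and $C_2^me^{-cn^\alpha}\le e^{-m}$. By (4.2), $P=G/\omega^n$ belongs to $\Pi_n$ and satisfies $\|P\|_{\mathbb S^Q}\le e^L$. Since $\omega\ge1$ on $\mathbb R^Q$,
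$$\|f-P\|_{\mathbb X}\le Cm^{-\gamma}+e^{-m}\lesssim m^{-\gamma}.\qquad∎$$

### 6.5 Polynomial inequalities

We keep the notation of Section 6.4.

**Lemma 6.5.** *If $\deg G\le n$ and $n\ge1$, then $|G|_1\le e^{Cn^\alpha}\|G(x)\|_V$.*

*Proof.* Since $t(V)$ contains a cube, Lemma 6.3 gives
$$|F|_1\le e^{Cn^\alpha}\|F(u)\|_V,\qquad\deg F\le n. \tag{6.8}$$
In particular, $u_1,\dots,u_Q$ are algebraically independent. The fraction field of $\mathcal B$ is an extension of $\mathbb R(u)$ of some finite degree $s$. We shall apply (6.8) to the field norm of $G(x)$.

Choose a primitive element $\vartheta\in\mathcal B$. Choose a nonzero polynomial $h$, divisible by the discriminant of the minimal polynomial of $\vartheta$, such that $\mathcal B\subset\mathbb R[u,1/h(u)][\vartheta]$. Let $\xi\in\mathbb C^Q$ with $h(\xi)\ne0$. Sending $u$ to $\xi$, and $\vartheta$ to a root of the specialized minimal polynomial, defines $s$ homomorphisms $\mathcal B\to\mathbb C$. Let $x^{(1)}(\xi),\dots,x^{(s)}(\xi)$ be the images of $x$. Locally these are holomorphic functions of $\xi$.

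Each $x_j$ satisfies a monic equation over $\mathbb R[u]$, so
$$|x^{(i)}(\xi)|\le C(1+|\xi|)^C. \tag{6.9}$$
Each $u_j$ satisfies a monic equation over $\mathbb R[x]$, so each local map $x^{(i)}$ has finite fibers. Its Jacobian is therefore not identically zero. Fix a closed ball $\Omega\subset\{h\ne0\}$ on a neighborhood of which all the $x^{(i)}$ are biholomorphic onto their images.

Now let $|G|_1=1$. The element $G(x)$ is integral over the integrally closed ring $\mathbb R[u]$. Its characteristic polynomial therefore has the form $\zeta^s+a_1(u)\zeta^{s-1}+\dots+a_s(u)$, with real polynomials $a_l$. For $h(\xi)\ne0$,
$$\zeta^s+a_1(\xi)\zeta^{s-1}+\dots+a_s(\xi)=\prod_{i=1}^s\big(\zeta-G(x^{(i)}(\xi))\big).$$
By (6.9) and continuity, $|a_l(\xi)|\le C^n(1+|\xi|)^{Cn}$ on $\mathbb C^Q$. Hence $\deg a_l\le Cn$ and $\|a_l(u)\|_V\le C^n$. Since $G(x)$ is a root of its characteristic polynomial and $\|G(x)\|_V\le C^n$, it follows that
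$$\|a_s(u)\|_V\le C^n\|G(x)\|_V.$$

On the other hand, by (4.6) and a change of variables, we can choose $C$ so that each set $\{\xi\in\Omega:|G(x^{(i)}(\xi))|<C^{-n}\}$ has volume less than $\operatorname{vol}(\Omega)/s$. At a point of $\Omega$ outside these $s$ sets, $|a_s(\xi)|\ge C^{-sn}$. Thus $|a_s|_1\ge C^{-n}$, with a new $C$. Applying (6.8) to $a_s$, we conclude that
$$C^{-n}\le|a_s|_1\le e^{Cn^\alpha}\|a_s(u)\|_V\le C^ne^{Cn^\alpha}\|G(x)\|_V.\qquad∎$$

*Proof of Theorem 5.2(b).* We have $\|G_P(x)\|_V\le C^n\|P\|_{\mathbb X}$. The first inequality follows from (4.3) and Lemma 6.5.

For the second, let $\|P\|_{\mathbb X}=1$, and let $\chi$ be an analytic chart. For real vectors $t,v$ with $|t|,|v|\le1$, put $g(\zeta)=P(\chi(t+\zeta v))$. Then $|g|\le1$ on $[-1,1]$. By (4.4) and the first inequality, $|g|\le e^{Cn^\alpha}$ on the unit disc. By (4.8), $|g|\le C$ on the circle $|\zeta|=n^{-\alpha}/2$. Cauchy's estimate gives $|g^{(k)}(0)|\lesssim n^{\alpha k}$ for $k\le r$. Polarization bounds the mixed partial derivatives in the same way. Finitely many charts cover $\mathbb X$, so the proof is complete. ∎

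### 6.6 The corollaries

*Proof of Corollary 5.1.* Theorem 5.2(a) bounds the right side by the left. Conversely, suppose that the right side equals $A<\infty$. Let $P_k\in\Pi_{2^k}$ be a best approximation to $f$. Then $\|P_0\|_{\mathbb X}\le2A$ and $\|P_k-P_{k-1}\|_{\mathbb X}\lesssim A2^{-k\alpha\gamma}$. With $r=\lfloor\gamma\rfloor+1$, Theorem 5.2(b) gives
$$\|P_k\|_{C^r}\lesssim A\sum_{i=0}^k2^{i\alpha(r-\gamma)}\lesssim A2^{k\alpha(r-\gamma)}.$$
Given $m$ in (4.5), take $g=P_k$ with $2^{k\alpha}\sim m$. This yields $\|f\|_{W_\gamma}\lesssim A$. ∎

*Proof of Corollary 5.2.* Euclidean and geodesic distances on $\mathbb X$ are comparable. By Theorem 5.2(b), we can choose $\rho=cn^{-\alpha}$ so that
$$|P(y)-P(y')|\le\tfrac12\|P\|_{\mathbb X} \tag{6.10}$$
whenever $P\in\Pi_n$ and $y,y'\in\mathbb X$ are at Euclidean distance at most $2\rho$.

Cover $\mathbb X$ by $O(n^Q)$ balls of radius $\rho/2$ centered on $\mathbb X$. Each has probability at least $2c_2n^{-Q}$, for some constant $0<c_2\le1/2$. Put $k=\lceil c_2M/n^Q\rceil$, so that $k\le M/n^Q$. By Chernoff's bound, each of these balls contains at least $k$ samples, except on an event of probability at most
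$$Cn^Q\exp\big(-c_2M/(4n^Q)\big)\le1/(2M).$$
Outside this event, every ball of radius $\rho$ centered on $\mathbb X$ contains at least $k$ samples.

Identify functions with their vectors of sample values. Conditionally on the $y_j$, apply Hoeffding's inequality to the at most $M^2$ sums defining $[\,\cdot\,]$. This gives $[z-f]\le4B\sqrt{\log M}$, except with probability at most $2M^{-6}\le1/(2M)$.

Suppose that neither exceptional event occurs. Let $P^*\in\Pi_n$ be a best approximation to $f$, and put $R=\widehat P_n-P^*$. By the minimality of $\widehat P_n$,
$$[R]\le2[z-P^*]\le8B\sqrt{\log M}+2\sqrt{M/n^Q}\,E_n(f).$$
Let $|R|$ attain its maximum on $\mathbb X$ at $y^*$, and take a sample $y_i$ within distance $\rho$ of $y^*$. All points indexed by $N_k(i)$ lie within $2\rho$ of $y^*$. By (6.10), $R$ has constant sign and modulus at least $\|R\|_{\mathbb X}/2$ at these points. Hence $[R]\ge\sqrt k\,\|R\|_{\mathbb X}/2$. Combining the two bounds with Theorem 5.2(a) proves the estimate. ∎

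*Proof of Corollary 5.3.* Use one fixed norm on $W_\gamma(\mathbb X_0)$ for all embeddings $\iota$, and write $e_n(\iota)$ for the worst-case error. This choice does not affect the two limits. Both lie in $[\gamma,\alpha\gamma]$, by Proposition 4.1 and Theorem 5.1(a).

For fixed $f$, the best error is an infimum of continuous functions of $\iota$. The unit ball of $W_\gamma$ is totally bounded in the uniform norm, so $e_n$ is upper semicontinuous. Therefore
$$\mathcal U_k=\{\iota:e_n(\iota)<n^{-\alpha\gamma+1/k}\text{ for some }n>k\}$$
is open. It is dense by Theorem 5.2.

If $P\mapsto P\circ\iota$ is injective on $\Pi_n$, then $e_n$ is continuous at $\iota$. Indeed, for nearby embeddings, all best approximations to functions in the unit ball stay in one compact subset of $\Pi_n$. Let $\mathcal V_k$ be the interior of
$$\{\iota:e_n(\iota)>n^{-\gamma-1/k}\text{ for some }n>k\}.$$

To see that $\mathcal V_k$ is dense, take an embedding $\Sigma\circ x$ from Section 6.4. Using a cutoff and the Weierstrass theorem, perturb $x$ arbitrarily slightly inside a small coordinate ball, so that it becomes a polynomial in the local coordinates on a smaller cube. Call the new embedding $\iota$. On that cube, $\Pi_n$ restricts to a space of dimension $O(n^q)$. Lemma 6.1 gives $e_n(\iota)\gtrsim n^{-\gamma}$.

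If $P\circ\iota=0$, then the analytic function $P\circ\Sigma\circ x$ vanishes on an open set, and hence on $V$. Theorem 5.2(b) then gives $P=0$. Thus every $e_n$ is continuous at $\iota$, and $\iota\in\mathcal V_k$ for every $k$.

The required residual set is $\bigcap_k(\mathcal U_k\cap\mathcal V_k)$. ∎

## 7 Conclusions

The degree $m$ used by Mhaskar and O'Dowd for accuracy $m^{-\gamma}$ is optimal on every manifold if the approximant must stay polynomially bounded on the sphere. Without that requirement, degree of order $m^{q/Q}$ is necessary on every manifold and sufficient on a dense set of analytic manifolds. There, any reduction of the degree by more than a sufficiently large constant factor forces approximants of size $e^{cm}$, and size $e^{Cm}$ suffices for the full reduction.

The saving is in the degree and the number of real coefficients. We do not claim a saving in bits or a numerically stable algorithm, and our constants depend on the perturbation (6.7). Three questions remain open here.

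- Does the exponent $\gamma Q/q$ hold for almost every analytic manifold under a natural random perturbation? Corollary 5.3 settles only the question of category among smooth embeddings.
- By Theorem 5.2(a) and a dimension count along the arc, our manifolds contain no algebraic arc. Is the absence of such arcs enough for $\mathcal E_\gamma(\mathbb X;n)=o(n^{-\gamma})$ on an analytic manifold?
- What is the best relation between degree and size on smooth manifolds that are not analytic?
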